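\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\realnonnegative}{\mathbb{R}_{\ge 0}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\tvdc}{\mbox{TVD-C}}
\newcommand{\tvdsp}{\mbox{TVD-SP$_\epsilon$}}
\newcommand{\oprocend}{\unskip\hfill$\bullet$}
\allowdisplaybreaks

\title{\LARGE \bf A Direct Analysis of Two-Time-Scale Coverage Control\\
  via a Speed Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This paper gives a short, self-contained proof of the theorem of Bao,
  Cort\'es, and Mart\'{\i}nez that their distributed coverage algorithm
  stays within $O(\epsilon)$ of the centralized one, where $\epsilon$
  is the ratio of its two time scales. The proof replaces Tikhonov's
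  theorem by a bound on the speed of the agents and one application of
  the product rule. Under the original hypothesis, that the Jacobian of
  the centroid error has a locally Lipschitz inverse, the estimate
  holds on every compact time interval on which the centralized
  solution exists. It holds for all time if that solution is global
  and the local bounds around it are uniform in time. Two examples
  show that these qualifications, which are implicit in the original
  argument, cannot be omitted. We also prove in a few lines that the
  delayed discrete-time control updates converge, at fixed positions,
  when the Jacobian is invertible and the stepsize is small.
\end{abstract}

\section{Introduction}\label{sec:intro}

In coverage control, each robot of a team seeks the centroid of its own
Voronoi cell, weighted by a density of interest~\cite{CMKB}. If the
density changes with time, the velocities that keep up with the
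centroids solve a linear system that couples the whole team. The robots
can solve it by a fast distributed gradient flow while they move, and
one then needs to know how far their motion departs from the ideal
one. This note answers the question by an elementary computation.

\emph{Background.}
The centralized law \tvdc{} and the exponential decay of its centroid
error are due to Lee, Diaz-Mercado, and Egerstedt~\cite{LDE}. Bao,
Cort\'es, and Mart\'{\i}nez~\cite{BCM} introduced the two-time-scale
law \tvdsp{}, which only needs information from 2-hop Delaunay
neighbors. Their main result~\cite[Thm.~4.1]{BCM} asserts that the
trajectories of the two laws differ by $O(\epsilon)$, uniformly in
time. The later work~\cite{KMCD} studies a different decentralized law,
for densities transported by a known diffeomorphism.

The proof in~\cite{BCM}, the only one we know of, identifies a slow
model and a boundary layer system. It leaves the error estimate itself
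to a nonsmooth version of Tikhonov's theorem, for which it
cites~\cite{Veliov}. General estimates of this type are also available
through Lyapunov theory~\cite[Thm.~11.2]{Khalil} and, for contracting
slow and fast subsystems, through contraction
theory~\cite[Thm.~4.9]{CBD}. Both approaches first show that the fast
variable follows its moving equilibrium, and then carry the resulting
error through the slow model.

We instead regard \tvdsp{} as the equation of a particle of small mass
with position-dependent friction. For such equations, it is standard to
bound the velocity and integrate the inertial term by parts; see
Hottovy, McDaniel, Volpe, and Wehr~\cite[Sec.~II]{HMVW} for a
stochastic, finite-horizon version. We borrow this device and apply it
to the centroid error, whose dynamics is linear and stable
by~\cite{LDE}. For the delayed updates, we borrow the treatment of
outdated gradients of G\"urb\"uzbalaban, Ozdaglar, and
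Parrilo~\cite{GOP}.

\emph{Statement of Contributions.}
We prove the main theorem of~\cite{BCM}, with explicit constants, from
calculus and the basic existence theorem for differential equations.
The simplification is that the control never has to be compared with
its ideal value: it is enough that it be bounded. No boundary layer
analysis is therefore needed. Read literally, the statement
in~\cite{BCM} is false, and we make two qualifications. First, the
infinite-horizon estimate assumes bounds that are uniform in time, as
the original proof also requires. Second, the centralized solution is
global unless it reaches the boundary of the set where the hypothesis
holds. We justify each qualification by a counterexample. Finally, we
give a short proof of~\cite[Thm.~5.5]{BCM}, on delayed updates with a
small stepsize, and weaken its eigenvalue condition to positive
definiteness.

\section{Preliminaries}\label{sec:prelim}

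We fix notation and list the two facts on differential equations that
we use. The symbol $\|\cdot\|$ stands for the Euclidean norm and for
the matrix norm that it induces.

\emph{Voronoi Cells and Centroids.}
Let $Q\subset\real^d$ be a compact convex polytope and
$\phi:Q\times\realnonnegative\to\real_{>0}$ a density. A configuration
$p=(p_1,\dots,p_n)\in\real^{nd}$ assigns to agent $i$ the cell $V_i$ of
points of $Q$ that are at least as close to $p_i$ as to any other
agent. Its mass and centroid are
\begin{equation*}
  m_i=\int_{V_i}\phi(q,t)\,dq,\qquad
  c_i=\frac1{m_i}\int_{V_i}q\,\phi(q,t)\,dq .
\end{equation*}
Wherever it is defined, $c(p,t)=(c_1,\dots,c_n)$ lies in the bounded
set $Q^n$. The main proof uses no other geometric fact.

\emph{Differential Equations.}
If a vector field is continuous and locally Lipschitz in the state,
each initial value problem has a unique maximal solution. If this
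solution ends at a finite time, its graph eventually leaves every
compact subset of the domain~\cite[Ch.~II]{Hartman}.

Next, let $\kappa>0$ and let $z$ be Lipschitz on $[0,\tau]$. Then
\begin{equation}\label{eq:filter}
  \|z(0)\|\le B,\ \ \|\dot z+\kappa z\|\le\kappa B\ \text{a.e.}
  \ \Longrightarrow\ \|z\|\le B .
\end{equation}
Indeed, integrating $\frac{d}{dt}(e^{\kappa t}z)$ gives
$e^{\kappa t}\|z(t)\|\le B+(e^{\kappa t}-1)B$.

\section{Problem Statement}\label{sec:problem}

We now describe the two algorithms and the hypotheses under which we
compare them. Fix a gain $\kappa>0$ and define the following functions
of $(p,t)$:
\begin{equation*}
  r=p-c,\qquad M=I-\frac{\partial c}{\partial p},\qquad
  v=-\kappa r+\frac{\partial c}{\partial t}.
\end{equation*}
Thus $r$ is the centroid error and $M$ is its Jacobian. The centralized
algorithm \tvdc{} is
\begin{equation}\label{eq:C}
  M\dot p=v,\qquad p(0)=p_0,
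\end{equation}
and we write $\bar p(t)$ for its solution. The distributed algorithm
\tvdsp{} runs a fast gradient flow on $\frac12\|Mu-v\|^2$:
\begin{equation}\label{eq:SP}
  \dot p=u,\qquad \epsilon\dot u=-M^\top(Mu-v),
\end{equation}
with $p(0)=p_0$ and any $u(0)=u_0$. We write $p(t,\epsilon)$ for its
position component.

The hypothesis of~\cite[Thm.~4.1]{BCM}, with its domain made explicit,
is the following.
\begin{itemize}
\item[(A)] On a relatively open set
  $\Dc\subseteq\real^{nd}\times\realnonnegative$ containing $(p_0,0)$,
  the map $c$ is $C^1$, the matrix $M$ is invertible, and $W=M^{-1}$ is
  locally Lipschitz in $(p,t)$.
\end{itemize}
All solutions are understood to satisfy $(p(t),t)\in\Dc$. Suppose that
$\bar p$ is defined on $J$, where $J=[0,T]$ or $J=[0,\infty)$.
Uniformity in time means the following.
\begin{itemize}
\item[(U)] There are $\rho,K>0$ such that the tube
  \begin{equation*}
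    \Tc=\{(p,t): t\in J,\ \|p-\bar p(t)\|\le\rho\}
  \end{equation*}
  lies in $\Dc$ and, on $\Tc$, we have $\|M\|,\|W\|,\|v\|\le K$ and
  \begin{equation*}
    \|W(p,t)-W(p',t')\|\le K(\|p-p'\|+|t-t'|).
  \end{equation*}
\end{itemize}
For $J=[0,T]$, (U) follows from (A): a thin tube is a compact subset of
$\Dc$, on which continuous maps are bounded and locally Lipschitz maps
are Lipschitz. Compactness also gives (U) for $J=[0,\infty)$ when
$\phi$ is periodic in $t$, $\Dc=\Omega\times\realnonnegative$, and
$\bar p$ stays in a compact subset of~$\Omega$. All the densities
simulated in~\cite{BCM} are periodic.

Our goal is to bound $\|p(t,\epsilon)-\bar p(t)\|$ on $J$ by a constant
multiple of $\epsilon$.

\section{Time-varying Coverage Control via a Speed
  Bound}\label{sec:main}

Both algorithms are best viewed through the centroid error. Along any
differentiable curve $p(t)$, the chain rule gives
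\begin{equation}\label{eq:chain}
  \dot r+\kappa r=M\dot p-v .
\end{equation}
The right-hand side is $0$ under~\eqref{eq:C} and
$-\epsilon W^\top\dot u$ under~\eqref{eq:SP}. Adding $\epsilon W^\top u$
to $r$ therefore cancels $\dot u$, and what remains is of order
$\epsilon$ as soon as $u$ is bounded.

\begin{theorem}[{cf.~\cite[Thm.~4.1]{BCM}}]\label{th:main}
  Assume (A).
  \begin{itemize}
  \item[(i)] \tvdc{} has a unique maximal solution $\bar p$, and
    \begin{equation}\label{eq:decay}
      \bar p(t)-c(\bar p(t),t)=e^{-\kappa t}\big(p_0-c(p_0,0)\big).
    \end{equation}
    It exists for all $t\ge0$ unless $(\bar p(t),t)$ approaches the
    relative boundary of $\Dc$ in finite time. In particular, it is
    global if $\Dc=\real^{nd}\times\realnonnegative$.
  \item[(ii)] Let $\bar p$ be defined on $J=[0,T]$ or $J=[0,\infty)$,
    and in the second case assume (U). For every $u_0$, there are
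    $C,\epsilon^*>0$ such that, for $0<\epsilon<\epsilon^*$, \tvdsp{}
    has a unique solution on $J$, and
    \begin{equation*}
      \|p(t,\epsilon)-\bar p(t)\|\le C\epsilon
      \quad\text{for all } t\in J .
    \end{equation*}
  \end{itemize}
\end{theorem}
\smallskip
\begin{proof}
  By (A), $M=W^{-1}$ is locally Lipschitz. Hence the maps
  $p\mapsto(c(p,t+s)-c(p,t))/s$, whose Jacobians are
  $(M(p,t)-M(p,t+s))/s$, locally share a Lipschitz constant. Letting
  $s\to0^+$ shows that $\partial c/\partial t$ is locally Lipschitz
  in~$p$. So~\eqref{eq:C} and~\eqref{eq:SP} have unique maximal
  solutions.

  Along $\bar p$, identity~\eqref{eq:chain} reads $\dot r=-\kappa r$,
  which gives~\eqref{eq:decay}. Since $c$ is bounded, so is $\bar p$.
  It can thus end in finite time only by approaching the boundary
  of~$\Dc$. This proves~(i).

  In (ii), condition (U) holds in both cases. Shrink $\rho$ so that
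  $K^2\rho\le1$, and set
  \begin{equation*}
    U=\max\{\|u_0\|,K^2\},\qquad
    C=2K^2U\Big(2+\frac{1+U}{\kappa}\Big),
  \end{equation*}
  and $\epsilon^*=\rho/C$. Let $(p,u)$ be the maximal solution
  of~\eqref{eq:SP}. We make three estimates on any interval $[0,\tau]$
  on which $(p(t),t)$ stays in~$\Tc$.

  \emph{Speed.} If $\|u\|>K^2$, then $\|Mu\|\ge\|u\|/K>K\ge\|v\|$, so
  \begin{equation*}
    \frac\epsilon2\frac{d}{dt}\|u\|^2=-\|Mu\|^2+v^\top Mu<0 .
  \end{equation*}
  Hence $\|u\|\le U$. It follows that $t\mapsto W(p(t),t)$ is
  Lipschitz, with $\|\dot W\|\le K(1+U)$ almost everywhere.

  \emph{Centroid error.} Define
  \begin{equation*}
    \Delta=r(p,t)-r(\bar p,t),\qquad z=\Delta+\epsilon W(p,t)^\top u .
  \end{equation*}
  By~\eqref{eq:chain}, $\dot\Delta+\kappa\Delta=-\epsilon W^\top\dot u$.
  The product rule gives, almost everywhere,
  \begin{equation*}
    \dot z+\kappa z=\epsilon\,(\dot W+\kappa W)^\top u .
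  \end{equation*}
  As $\Delta(0)=0$, we can apply~\eqref{eq:filter} with
  $B=\epsilon KU(1+\frac{1+U}{\kappa})$. Therefore
  $\|\Delta\|\le B+\epsilon KU=C\epsilon/(2K)$.

  \emph{Position.} Fix $t$, omit it from the notation, and let
  $\xi=p-\bar p$ and $y_s=\bar p+s\xi$. Since
  $\Delta=\int_0^1M(y_s)\xi\,ds$,
  \begin{equation*}
    \xi-W(\bar p)\Delta
    =\int_0^1\big(W(y_s)-W(\bar p)\big)M(y_s)\,\xi\,ds .
  \end{equation*}
  The integral has norm at most $K^2\|\xi\|^2/2\le\|\xi\|/2$. Hence
  \begin{equation}\label{eq:final}
    \|p-\bar p\|\le2K\|\Delta\|\le C\epsilon .
  \end{equation}

  Now let $\epsilon<\epsilon^*$, so that $C\epsilon<\rho$.
  By~\eqref{eq:final}, there is no first time in $J$ at which
  $\|p-\bar p\|=\rho$. For as long as the solution exists in $J$, it
  thus stays in $\Tc$ and has $\|u\|\le U$. On bounded time intervals,
  these constraints define a compact subset of the domain. So the
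  solution exists on all of $J$, and~\eqref{eq:final} holds there.
\end{proof}

Condition (U) spells out the uniformity on which the proof
in~\cite{BCM} relies. The version of Tikhonov's theorem quoted there
asks that $g=-M^\top(Mu-v)$ be Lipschitz and bounded, and that its root
$h=Wv$ be Lipschitz. Lipschitz continuity of $g$ in $u$ bounds $M$. A
decay rate for the boundary layer that is uniform in time bounds $W$,
and a bound on $g$ at $u=0$ then bounds $v$. The last inequality in (U)
is the Lipschitz hypothesis of (A), with one constant for all times.
The bounds in~\cite{BCM} are obtained by compactness, which does not
cover an unbounded time interval. The next example shows that they
cannot simply be left out.

\begin{example}[Failure without uniformity]\label{ex:chirp}
  Take $n=d=1$, $Q=[-1,1]$, and $\phi(q,t)=1+\frac34q\sin(t^2)$. Then
  $c=\frac14\sin(t^2)$ and $M=W=1$, so (A) holds on all of
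  $\real\times\realnonnegative$. For $p_0=0$, we have $\bar p=c$. In
  terms of $w=\epsilon u-c$, system~\eqref{eq:SP} becomes
  \begin{equation*}
    \dot p=\frac{w+c}{\epsilon},\qquad
    \dot w=-\frac{w+c}{\epsilon}-\kappa(p-c).
  \end{equation*}
  This is a linear system with bounded input $c$ and Hurwitz
  characteristic polynomial $\lambda^2+(\lambda+\kappa)/\epsilon$.
  Hence $w$ is bounded, and $p$ is Lipschitz on $[0,\infty)$. However,
  $\bar p(t_k)=(-1)^k/4$ at the times $t_k=\sqrt{\pi/2+k\pi}$, and
  $t_{k+1}-t_k\to0$. Therefore
  \begin{equation*}
    \limsup_{t\to\infty}|p(t,\epsilon)-\bar p(t)|\ge\tfrac14
    \quad\text{for every }\epsilon>0 .
  \end{equation*}
  If $\sin(t^2)$ is replaced by $\sin(t^2)/(1+t)$, then $\dot c$ is
  bounded and $\ddot c$ is not. In this case (U) holds and
  Theorem~\ref{th:main} applies on $[0,\infty)$, although the root $h$
  is not Lipschitz there. \oprocend
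\end{example}

The alternative in part (i) is needed too, even when (A) holds at every
ordered configuration of distinct interior points.

\begin{example}[Collision under \tvdc{}]\label{ex:collision}
  Take $n=2$, $d=1$, $Q=[-1,1]$, $\phi(q,t)=1-\frac1{10}q^2\sin t$, and
  $\Dc=\{-1<p_1<p_2<1\}\times\realnonnegative$. The centroids are
  smooth functions of $t$ and $s=(p_1+p_2)/2$. Since
  $0.9\le\phi\le1.1$,
  \begin{equation*}
    \frac{\partial c_i}{\partial s}
    =\frac{\phi(s,t)}{m_i^2}\int_{V_i}|q-s|\,\phi\,dq
    \le\frac{1.1^2}{2\cdot0.9^2}<\frac34 .
  \end{equation*}
  Thus $\det M=1-\frac12\frac{\partial}{\partial s}(c_1+c_2)>\frac14$,
  and (A) holds. At $s=0$, we have $c=(-\gamma(t),\gamma(t))$, with
  $\gamma(0)=\frac12$ and $\gamma(\frac\pi2)=\frac{57}{116}<\frac12$.
  By~\eqref{eq:chain}, the solution from $(-x_0,x_0)$ is $(-x,x)$, with
  \begin{equation*}
    x(t)=\gamma(t)-e^{-\kappa t}\big(\tfrac12-x_0\big),
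  \end{equation*}
  as long as $x>0$. For small $\kappa,x_0>0$, we have
  $x(\frac\pi2)<0$, so the agents collide before time $\pi/2$.
  \oprocend
\end{example}

\section{Discrete-Time Updates with Delayed
  Information}\label{sec:delay}

We turn to the discretizations of the fast dynamics
in~\cite[Sec.~V]{BCM}. There, $(p,t)$ is frozen, and the gradient is
$Au+b$ with $A=M^\top M$ and $b=-M^\top v$. When agents talk only to
1-hop neighbors, part of the gradient is one step old. With a splitting
$A=A^f+A^d$ into a fresh and a delayed part, the update is
\begin{equation}\label{eq:delay}
  u_{\ell+1}=u_\ell-\alpha(A^fu_\ell+A^du_{\ell-1}+b),\qquad\ell\ge1 .
\end{equation}
As in~\cite{GOP}, we use that the delay changes a step only by
$O(\alpha^2)$ times the recent errors.

\begin{theorem}\label{th:delay}
  Let $A=A^f+A^d$ be symmetric and positive definite, and let
  $\beta=\|A^d\|(\|A^f\|+\|A^d\|)$. If
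  $0<\alpha\le1/\lambda_{\max}(A)$ and $\alpha\beta<\lambda_{\min}(A)$,
  then every solution of~\eqref{eq:delay} converges geometrically to
  $u_*=-A^{-1}b$.
\end{theorem}
\begin{proof}
  Let $x_\ell=u_\ell-u_*$. For $\ell\ge2$,
  \begin{align*}
    x_{\ell+1}
    &=(I-\alpha A)x_\ell+\alpha A^d(x_\ell-x_{\ell-1})\\
    &=(I-\alpha A)x_\ell-\alpha^2A^d(A^fx_{\ell-1}+A^dx_{\ell-2}).
  \end{align*}
  Hence $\|x_{\ell+1}\|\le\theta\max_{0\le j\le2}\|x_{\ell-j}\|$, where
  $\theta=1-\alpha\lambda_{\min}(A)+\alpha^2\beta\in[0,1)$. By
  induction,
  $\|x_\ell\|\le\theta^{\lfloor\ell/3\rfloor}\max_{0\le j\le2}\|x_j\|$.
\end{proof}

The hypotheses of~\cite[Thm.~5.5]{BCM} are that $A^f$ and $A^d$ are
symmetric and $\lambda_{\min}(A^f)>\|A^d\|$. They imply $A\succ0$, so
that result follows. Moreover, $M^\top M\succ0$ whenever $M$ is
invertible. Each of the three delayed updates of~\cite{BCM} then
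converges for small $\alpha$, with no condition on the splitting.

\section{Conclusions}\label{sec:conclusions}

We have derived the $O(\epsilon)$ agreement between \tvdsp{} and
\tvdc{} from a speed bound, a linear equation for a corrected centroid
error, and a first-order expansion. Under hypothesis (A), the estimate
holds on compact intervals on which the centralized solution exists.
Under the uniformity condition (U) on $[0,\infty)$, which cannot be
omitted, it holds for all time. A similarly short argument gives
convergence of the delayed updates at fixed positions, for an
invertible Jacobian and a small stepsize.

\end{document}
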